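# Fixed-budget Quadratic Voting Is the Only Pareto Efficient Additive Rule in Large Noisy Elections with Four or More Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

When votes are bought with money, the case for *Quadratic Voting* (QV) is that no other price is efficient. Practical versions replace money with equal budgets of credits. We determine what remains of this argument in an election among several outcomes. Agents have independent private utilities, and the vote totals are perturbed by log-concave noise whose scale is a fraction of the number of agents. With real-valued votes, all Bayes–Nash equilibria of fixed-budget QV approach weak Pareto efficiency among lotteries as the electorate grows and then this fraction vanishes. Integer votes give the same guarantee if the budget also grows.

Our main result is the converse. With four or more outcomes, QV is, up to inessential changes, the only rule with this property among all rules that treat outcomes symmetrically and add up ballots from a compact set. With three outcomes, we determine the larger family of efficient rules. Other rules can fail completely: with four or more outcomes, every price $|t|^r$ with $r\ne2$ has equilibria in which the favourite of all agents is almost never elected.

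## 1 Introduction

Voting rules such as one-person-one-vote (1p1v) can trap a society in a contest between two candidates when everyone would prefer a third. Quadratic Voting lets agents support or oppose each outcome as strongly as they wish, at a price quadratic in the number of votes. Lalley and Weyl (2018) justified this price for binary decisions with money: for price-taking voters, it is the only one that always yields the utilitarian choice. Since selling votes is rarely acceptable, Georgescu, Fox, Gautier and Wooldridge (2024) formalized *fixed-budget multiple-issue QV*, in which each agent divides the same number of credits among the outcomes of one election. They suggested that the guarantees of the monetary mechanism carry over in large societies.

The utilitarian guarantee cannot carry over as it stands. Multiplying one agent's utility by a constant can change the utilitarian optimum, but it leaves the equilibria of the fixed-budget game unchanged. This raises two questions. What does fixed-budget QV achieve in equilibrium? Without money, is there still a reason for the price to be quadratic?

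**Related work:** For QV with money, Lalley and Weyl (2014) analyse Bayes–Nash equilibria of binary decisions. Eguia et al. (2019, 2023) study several outcomes, choosing the winner by a softmax of the totals, and Monroe and Waggoner (2024) give non-asymptotic bounds for that mechanism. We borrow the softmax and the use of its first-order conditions from this work. Credits for use across binary referenda are discussed by Posner and Stephanopoulos (2017).

The closest earlier idea is due to Hylland and Zeckhauser (1980). Their agents spend influence points to move a tentative bundle of public goods, with movement equal to the square root of spending. At a rest point the normalized utility gradients sum to zero, which gives Pareto optimality. The idea is developed by Chung and Duggan (2018) and Garg et al. (2019), and connected to QV with tokens by Benjamin et al. (2017). Our welfare weights, and our treatment of nearly tied elections, are versions of it. In an election with clear losers, however, the ballots do not sum to zero and the pivot probabilities degenerate, so another argument is needed. We know of no earlier converse that ranges over all ballot sets.

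The analysis of large elections through pivot probabilities follows Myerson and Weber (1993), Myerson (2002) and Laslier (2009). Our converse uses the characterization of ellipsoids by Blaschke (1916) and Kakutani (1939), in the form given by James (1947).

**Our Contributions:** We prove three results for large elections with independent private utilities and small noise in the tally.

First, in Section 3, we show that every equilibrium of fixed-budget QV, with real votes or a large budget, nearly maximizes a weighted sum of utilities with explicit weights. This covers mixed and asymmetric equilibria. For the softmax and real votes we also give a bound for every population size.

Second, in Section 4.1, we characterize the efficient rules among all neutral additive rules. With four or more outcomes, only QV remains. This is a counterpart, without money, of the uniqueness theorem of Lalley and Weyl.

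Third, in Section 4.2, we show that 1p1v, Borda and non-quadratic power prices have the largest possible Pareto loss with four or more outcomes. Approval and score voting approach that loss as the number of outcomes grows.

## 2 Preliminaries

A society $N$ of $n$ agents chooses from a set $\Omega$ of $m\ge3$ outcomes. Throughout, $m$ is fixed as $n$ grows. Let $E=\{x\in\mathbb R^\Omega:\sum_\omega x_\omega=0\}$, and let $\Pi$ be the orthogonal projection onto $E$. Norms are Euclidean, and $\mathbf 1_\omega$ is the indicator vector of $\omega$.

### 2.1 Additive rules and fixed-budget QV

**Definition 1 (Additive election).** An additive election consists of the following.

1. The *rule* is a compact set $\Sigma\subset\mathbb R^\Omega$ of ballots. It is invariant under permutations of $\Omega$ and contains a non-constant vector.
2. Agent $i$ privately knows a utility vector $u^i\in[0,1]^\Omega$, normalized to have minimum $0$ and maximum $1$. These vectors are independent, with arbitrary commonly known distributions.
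3. Each agent casts a ballot $v^i\in\Sigma$. The totals are $s=\sum_i v^i$.
4. The winner maximizes $s_\omega+T\xi_\omega$, where $T>0$ is the *noise scale*. The $\xi_\omega$ are i.i.d., independent of everything else, with a fixed, everywhere positive, log-concave density $f$.
5. Agents maximize the expected utility of the winner.

An *equilibrium* is a Bayes–Nash equilibrium, possibly mixed and asymmetric. One always exists (Milgrom and Weber 1985). Commonly known utilities are a special case.

*Real QV* is the rule $\{v\in\mathbb R^\Omega:\sum_\omega v_\omega^2\le B\}$, and *integer QV* is its restriction to $\mathbb Z^\Omega$. Other additive rules include 1p1v, Borda, approval and score voting. For finite ballot sets, additivity follows from consistency together with standard symmetry and continuity axioms (Myerson 1995).

Gaussian noise is a model of counting errors, and Gumbel noise gives the softmax. The noise excludes equilibria in which nobody can affect the result. Without it, for $n\ge3$, real QV can elect any outcome in equilibrium, whatever the utilities: all agents simply back that outcome with their whole budgets.

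Adding a constant to all entries of a ballot has no effect. We therefore identify ballots with their projections onto $E$, and define the *body* of the rule and its support function by
$$K=\operatorname{conv}(\Pi\Sigma),\qquad g(y)=\max_{v\in K}\langle y,v\rangle\quad(y\in E).$$
For nonzero $y,v\in E$, the inner products of $y$ with the permutations of $v$ average to zero and are not all equal. Hence $g(y)>0$, so $0$ is interior to $K$ in $E$.

The body of real QV is a ball. Conversely, if $K$ is a ball, then $\Pi\Sigma$ lies in it and contains its boundary. The rule is then real QV, up to adding constants to ballots and removing ballots that leave credits unspent.

### 2.2 Pareto loss and pivot weights

Put $x=\Pi s/T$, and let $P(x)$ be the resulting lottery over $\Omega$.

**Definition 2 (Pareto loss).** The loss of a lottery $p$ is the largest gain that another lottery offers to all agents at once:
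$$\ell(p,u)=\max_{\pi}\min_{i\in N}\langle u^i,\pi-p\rangle\in[0,1].$$
Let $L_{n,T}(\Sigma)$ be the supremum of $\mathbb E\,\ell(P(x),u)$ over all utility distributions and all equilibria. The rule is *efficient* if
$$L(\Sigma):=\limsup_{\tau\to0}\ \limsup_{n\to\infty}\ L_{n,\tau n}(\Sigma)=0 .$$

Thus $\ell=0$ is weak Pareto efficiency among lotteries. Rescaling $\Sigma$ does not change $L$. If $W$ is any convex combination of the $u^i$, then
$$\ell(p,u)\le R(W,p):=\max_\omega W_\omega-\langle W,p\rangle. \tag{1}$$

Let $F$ be the distribution function of $f$. The *pivot weight* of two distinct outcomes is
$$q_{\omega\phi}(x)=\int f(z-x_\omega)f(z-x_\phi)\prod_{\psi\ne\omega,\phi}F(z-x_\psi)\,dz .$$
We have $\partial P_\omega/\partial x_\phi=-q_{\omega\phi}$. By translation invariance, the Jacobian of $P$ is the symmetric matrix $H(x)$ given by
$$(H(x)u)_\omega=\sum_{\phi\ne\omega}q_{\omega\phi}(x)(u_\omega-u_\phi).$$
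It annihilates constants and is positive definite on $E$. We write $H(x)^{-1}$ for its inverse on $E$.

**Lemma 1 (Pivot weights).** The functions $q_{\omega\phi}$ are positive, bounded and Lipschitz. Let $w$ maximize $x$, and let $\omega,\phi\neq w$ be distinct. Then $q_{\omega\phi}\le q_{\omega w}$. Moreover, if $x_\phi\ge x_\omega+a$ with $a\ge0$, then
$$q_{\omega w}\le\rho(a)\,q_{\phi w},\qquad\text{where }\ \rho(a)=\frac{\int f(t)f(t+a)\,dt}{\int f(t)^2\,dt}\to0\ \text{ as }a\to\infty .$$

The proof is in Appendix A.

**Example 1.** Half of the agents have utilities $(0.1,0,1)$, and half have $(0,0.1,1)$. Under 1p1v, suppose the two halves vote for the first and second outcomes respectively. For small $\tau$, a vote is far more likely to matter in this tied race than if cast for the third outcome. For large $n$ the profile is an equilibrium, with loss near $0.95$. Under QV, agents who focus on the same race cast opposite ballots, proportional to $(1,-1,0)$ and $(-1,1,0)$. All totals are then zero, so the third outcome is back in contention.

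## 3 Efficiency of Fixed-budget Multiple-issue QV

### 3.1 Large elections

We first show that agents nearly optimize a linear objective.

**Lemma 2 (Price taking).** Suppose $K$ lies in the unit ball. In every equilibrium there is a random variable $\delta\ge0$, with $\mathbb E\delta\le C\sqrt n/T$, such that almost surely
$$\langle H(x)u^i,v^i\rangle\ge g(H(x)u^i)-\delta\qquad\text{for all }i\in N.$$
The constant $C$ depends only on $m$ and $f$.

Under QV, this says that $v^i$ is nearly parallel to $H(x)u^i$. The totals are then nearly parallel to $H(x)W$ for a weighted average $W$ of the utilities. The next lemma turns that relation into a welfare bound when some outcome is far behind.

Say that $z\in E$ *agrees with* $x\in E$ if some outcome minimizes both vectors, and $z_\omega>0$ implies $x_\omega\ge0$.

**Lemma 3 (Elections with a clear loser).** Let $x\in E$, $a=-\min_\omega x_\omega>0$ and $W\in[0,1]^\Omega$. If $H(x)W$ agrees with $x$, then
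$$R(W,P(x))\le\varepsilon_1(a):=2m^2\rho(a)+m\Pr[\xi_1-\xi_2\ge a/m].$$

Both lemmas are proved in Appendix B. Note that $\varepsilon_1(a)\to0$ as $a\to\infty$.

**Theorem 1.** There is a function $\varepsilon(\tau)$, depending only on $m$ and $f$ and tending to $0$ as $\tau\to0$, with the following property. Fix $\tau>0$. Take any sequence of utility distributions and equilibria with $n\to\infty$, under either

- (a) a rule whose body is the unit ball, with $T=\tau n$; or
- (b) integer QV with $B\to\infty$ and $T=\tau n\sqrt B$.

Set
$$\lambda_i=\frac1{\|H(x)u^i\|},\qquad W=\frac{\sum_i\lambda_iu^i}{\sum_i\lambda_i}.$$
Then $\limsup\mathbb E\,R(W,P(x))\le\varepsilon(\tau)$. In particular, real QV is efficient.

*Proof sketch.* In the limit, $\tau x$ is a positive multiple of $H(x)W$. If $x$ is large, Lemma 3 applies. If $x$ is bounded, then $H(x)W=O(\tau)$, so $W$ is almost constant and every lottery is almost optimal. Appendix B gives the full proof. ∎

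QV therefore acts as a utilitarian planner who divides each agent's utility by that agent's stake in the pivotal comparisons. This description has content even when preferences are so diverse that no Pareto improvement exists.

### 3.2 Finite elections

For the softmax, the iterated limit can be replaced by a single bound.

**Theorem 2.** With Gumbel noise, real QV with $B=1$ satisfies, for all $n$ and $T$,
$$L_{n,T}\le C_m\left(\Big(\frac Tn\Big)^{1/m}+\frac{\sqrt n}{T}\right),$$
where $C_m$ depends only on $m$.

The proof is in Appendix B. The loss vanishes whenever $\sqrt n\ll T\ll n$. Taking $T=n^{(m+2)/(2m+2)}$ gives loss $O(n^{-1/(2m+2)})$.

## 4 Uniqueness of QV

### 4.1 The efficient rules

A *corner* of a planar convex body is a boundary point with more than one outer unit normal.

**Theorem 3 (Main theorem).** Let $\Sigma$ be an additive rule with body $K$.

1. For $m\ge4$, the rule is efficient if and only if $K$ is a Euclidean ball centred at $0$.
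2. For $m=3$, the rule is efficient if and only if $K=-K$ and $K$ has no corner.

If the rule is not efficient, there are $c_0,T_0>0$ such that, for every $n$ and every $T\ge T_0$, some commonly known utility profile has a pure Nash equilibrium with loss at least $c_0$.

Call $(v,y)\in K\times(E\setminus\{0\})$ a *firm pair* if, for some $\kappa>0$,
$$\langle y,v'-v\rangle\le-\kappa\|v'-v\|^2\qquad\text{for all }v'\in K .$$
Then $v$ is the unique maximizer of $\langle y,\cdot\rangle$ on $K$, so it is an actual ballot.

**Definition 3 (Deadlock).** A deadlock is a finite family of firm pairs $(v^k,y^k)$, together with a direction $d\in E$, such that
$$0\in\operatorname{conv}\{v^k\}\qquad\text{and}\qquad\langle y^k,d\rangle>0\ \text{ for all }k .$$

In a deadlock, all agents would like to move the lottery in direction $d$, yet their best ballots cancel.

**Lemma 4.** If $K$ has a deadlock, the last assertion of Theorem 3 holds.

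**Lemma 5.** If $K$ has no deadlock, then $K=-K$. In addition, $K$ is a ball if $m\ge4$, and has no corner if $m=3$.

*Proof sketch of Theorem 3.* Lemmas 4 and 5 give necessity. The idea of Lemma 5 is that, without deadlocks, the best ballots for each half-space of objectives must themselves lie in a half-space. This makes $g$ a norm admitting a projection of norm one onto every hyperplane. In dimension at least three, only Euclidean norms have this property. Sufficiency is Theorem 1 for $m\ge4$, and a planar argument based on Lemma 3 for $m=3$. Complete proofs are in Appendix C. ∎

### 4.2 Properties: QV vs other voting systems

Theorem 3 gives every other rule a positive loss. For familiar rules the loss is large. The *budget rule with price $c$* is $\{v\in\mathbb R^\Omega:\sum_\omega c(v_\omega)\le B\}$, where $B>0$.

**Theorem 4.** The loss $L$ equals $1$ for each of the following rules:

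- (a) 1p1v with $m\ge3$, and Borda with $m\ge4$;
- (b) the budget rule with price $|t|^r$, where $0<r<\infty$, $r\ne2$ and $m\ge4$;
- (c) for all sufficiently large $m$, the budget rule with any even, continuously differentiable, strictly convex price $c$ that has $c(0)=0$ and is not quadratic on $\{t:c(t)\le B\}$.

In each case there are pure equilibria in which all agents have the same favourite, and its winning probability tends to $0$ with $\tau$. For approval and score voting with $m\ge5$, we have $L\ge1-1/\lfloor(m-1)/2\rfloor$.

The proof is in Appendix D. Table 1 collects the results.

**Table 1: Worst-case Pareto loss $L$ in large elections.**

| Rule | $m=3$ | $m\ge4$ |
|---|---|---|
| Real QV | $0$ | $0$ |
| Price $\lvert t\rvert^r$, $r>1$, $r\ne2$ | $0$ | $1$ |
| 1p1v | $1$ | $1$ |
| Borda | positive | $1$ |
| Approval, score | positive | positive, tends to $1$ as $m\to\infty$ |
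| Any finite ballot set | positive | positive |

**Discussion:** Integer QV with a fixed budget has finitely many ballots, so it is not exactly efficient. Theorem 1(b) shows that it approaches efficiency when the budget is large relative to the chosen noise level. The guarantee of Theorem 1 uses weights determined by the equilibrium. We do not claim optimality for equal weights, nor do we exclude improvements that leave some agents indifferent.

## 5 Conclusions and Future Work

In large elections with independent utilities and small tally noise, the quadratic price retains a justification when money is removed. With real votes it makes all equilibria asymptotically weakly Pareto efficient, and with four or more outcomes no essentially different additive rule does so. The exact exponent matters: with four outcomes, changing it from $2$ to $2.01$ raises the limiting worst-case loss from $0$ to $1$.

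Our results leave open the case of correlated utilities, and the behaviour of QV when the tally noise is smaller than the sampling fluctuations of order $\sqrt n$. The rate in Theorem 2 also deteriorates with $m$. For applications with many outcomes, it would be useful to know whether another way of drawing the winner from the totals converges faster.

# Supplementary Material

Ballots are identified with their projections onto $E$. Unless stated otherwise, $C$ denotes a constant depending only on $m$ and $f$, which may change between occurrences.

## A Preliminaries

**Proof of Lemma 1.** A positive log-concave density is bounded and unimodal, so its total variation is $2\max f$. Therefore
$$\int|f(z-t)-f(z)|\,dz\le2|t|\max f,\qquad |F(z-t)-F(z)|\le|t|\max f .$$
Positivity, boundedness and the Lipschitz property now follow from the formula for $q_{\omega\phi}$.

By log-concavity, $f(t-\Delta)/f(t)$ is nondecreasing in $t$ for each $\Delta\ge0$. Integrating over $\Delta$ shows that $h=f/F$ is nonincreasing. With $G(z)=\prod_{\psi\in\Omega}F(z-x_\psi)$, we can write
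$$q_{\omega\phi}=\int h(z-x_\omega)h(z-x_\phi)G(z)\,dz .$$
Since $x_w\ge x_\phi$, we have $h(z-x_w)\ge h(z-x_\phi)$. This gives $q_{\omega\phi}\le q_{\omega w}$.

Now suppose $x_\phi\ge x_\omega+a$, and put $t=z-x_\phi$. Then
$$h(z-x_\omega)\le h(t+a)\le h(t)\,\frac{f(t+a)}{f(t)} .$$
Hence $q_{\omega w}/q_{\phi w}$ is at most the mean of the nonincreasing function $f(t+a)/f(t)$ under the density proportional to
$$f(t)^2\cdot\frac{f(t-(x_w-x_\phi))}{f(t)}\prod_{\psi\ne\phi,w}F(t+x_\phi-x_\psi).$$
The factor multiplying $f(t)^2$ is nondecreasing. By Chebyshev's association inequality, removing it can only increase the mean. The mean then equals $\rho(a)$. Finally, $\rho(a)\to0$ because $f\in L^2$. ∎

## B Efficiency of Fixed-budget Multiple-issue QV

**Proof of Lemma 2.** Let $\bar x=\mathbb Ex$ and $D=\|x-\bar x\|$. The ballots are independent and have norm at most $1$, so $\mathbb ED^2\le n/T^2$.

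Fix agent $i$ and a utility vector $u$. The vector $x^{-i}=x-v^i/T$ is independent of $i$'s utility and ballot. Casting $v$ therefore yields
$$U(v)=\mathbb E\langle u,P(x^{-i}+v/T)\rangle .$$
This formula defines $U$ on all of $K$, with $T\nabla U(v)=\mathbb E\,H(x^{-i}+v/T)u$. Since $H$ is Lipschitz,
$$\|T\nabla U(v)-H(\bar x)u\|\le C(\mathbb ED+2/T)\le C\sqrt n/T\qquad(v\in K).$$
Integrate along the segment from a best response to any other ballot. It follows that a best response maximizes $\langle H(\bar x)u,\cdot\rangle$ over the ballots, and hence over $K$, up to an error $C\sqrt n/T$. Replacing $H(\bar x)$ by $H(x)$ adds at most $CD$. Take $\delta=C(\sqrt n/T+D)$. ∎

**Proof of Lemma 3.** We may assume $W$ is not constant. Put $z=H(x)W$. Let $w$ maximize $x$, and let $b$ minimize both $x$ and $z$. By Lemma 1,
$$|z_b|\le\sum_{\phi\ne b}q_{b\phi}\le m\,q_{bw}.$$
The coordinates of $z$ sum to zero and are all at least $z_b$. Thus, for every $S\subseteq\Omega$,
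$$\sum_{\phi\in S}z_\phi\le m|z_b|\le m^2q_{bw}.$$

Let $\omega$ satisfy $x_\omega\ge0$ and $W_\omega\ne W_w$. The set $S=\{\phi:W_\phi\ge\max(W_\omega,W_w)\}$ contains exactly one of $\omega$ and $w$. Terms within $S$ cancel, so
$$\sum_{\phi\in S}z_\phi=\sum_{\phi\in S,\ \psi\notin S}q_{\phi\psi}(W_\phi-W_\psi)\ge q_{\omega w}|W_\omega-W_w| .$$
Since $x_\omega\ge x_b+a$, Lemma 1 gives $q_{bw}\le\rho(a)q_{\omega w}$. We conclude that
$$|W_\omega-W_w|\le m^2\rho(a)\qquad\text{whenever }x_\omega\ge0 .$$

A maximizer $o$ of $W$ has $z_o>0$, so $x_o\ge0$ by agreement. Hence every outcome with $x_\omega\ge0$ has $W_\omega\ge\max W-2m^2\rho(a)$. Every other outcome trails $w$ by at least $x_w\ge a/m$, and so wins with probability at most $\Pr[\xi_1-\xi_2\ge a/m]$. Adding the two contributions proves the lemma. ∎

We also need a bound for nearly tied elections. If $x\in E$ and $-\min x\le A$, then $\|x\|\le mA$. On this compact set $H(x)$ is uniformly invertible on $E$. Since $R(W,p)\le2\|\Pi W\|$, there is a constant $C_A$, depending on $A$, $m$ and $f$, such that
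$$R(W,P(x))\le C_A\|H(x)W\|\qquad\text{whenever }-\min x\le A. \tag{2}$$

**Proof of Theorem 1.** In case (b), divide the ballots and $T$ by $\sqrt B$. The body then lies in the unit ball. Rounding the coordinates of $\sqrt B\,y/\|y\|$ towards zero shows that $g(y)\ge(1-\sqrt{m/B})\|y\|$.

Put $y^i=H(x)u^i$. In both cases, Lemma 2 provides a random variable $\delta$, with $\mathbb E\delta\to0$, such that $\langle y^i,v^i\rangle\ge\|y^i\|-\delta$ for all $i$.

We have $\|x\|\le1/\tau$ and $\|\Pi u^i\|\ge1/\sqrt2$. Hence $1/C\le\lambda_i\le M_\tau$, where $M_\tau<\infty$ depends on $\tau$ but $C$ does not. Moreover,
$$\|v^i-\lambda_iy^i\|^2\le2-2\lambda_i\langle y^i,v^i\rangle\le2M_\tau\delta .$$
Averaging over the agents, with $\bar\lambda=\frac1n\sum_i\lambda_i$, gives
$$\|\tau x-\bar\lambda H(x)W\|\le\sqrt{2M_\tau\delta}.$$

Take any sequence of realizations with $\delta\to0$, and pass to a subsequence on which $(x,W,\bar\lambda)$ converges. The limit satisfies $\tau x=\bar\lambda H(x)W$ with $\bar\lambda\ge1/C$. In particular, $H(x)W$ agrees with $x$.

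Fix $A>0$. If $-\min x>A$, apply Lemma 3. Otherwise $\|H(x)W\|\le CmA\tau$, and (2) applies. So every such limit satisfies
$$R(W,P(x))\le\varepsilon(\tau):=\inf_{A>0}\max\Big\{\sup_{a>A}\varepsilon_1(a),\ C_ACmA\tau\Big\}.$$
Choosing first $A$ large and then $\tau$ small shows that $\varepsilon(\tau)\to0$.

By continuity of $R$, for every $\zeta>0$, all realizations with sufficiently small $\delta$ have $R\le\varepsilon(\tau)+\zeta$. Since $R\le1$ and $\delta\to0$ in probability, the bound on the expectation follows. Efficiency follows from (1). ∎

**Proof of Theorem 2.** We may assume $\sqrt n\le T\le n$, since the bound is otherwise trivial. For Gumbel noise, $P_\omega(x)=e^{x_\omega}/\sum_\phi e^{x_\phi}$ and $q_{\omega\phi}=P_\omega P_\phi$. In particular, $\log q_{\omega\phi}$ is $4$-Lipschitz. Define $\bar x$, $D$ and $U$ as in the proof of Lemma 2.

Given $v^i$, let $H^i$ be the expectation of $H(x^{-i}+v^i/T)$ over the other agents' ballots, and let $q^i_{\omega\phi}$ be its pivot weights. The gradient of $U$ at $v^i$ is $H^iu^i/T$, which is nonzero. Optimality on the unit ball therefore gives exactly
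$$v^i=\mu_iH^iu^i,\qquad\mu_i=1/\|H^iu^i\|\ge1/\sqrt m .$$

Hoeffding's inequality and $T\ge\sqrt n$ give $\mathbb Ee^{8D}\le C$. By Cauchy–Schwarz and Jensen's inequality,
$$\mathbb Ee^{4D}\le1+4\,\mathbb E[De^{4D}]\le1+C\sqrt n/T,\qquad\mathbb Ee^{-4D}\ge e^{-4\sqrt n/T}.$$
Changing agent $i$'s ballot moves $x$ by at most $2/T$. So $|\log(q^i_{\omega\phi}/q_{\omega\phi}(\bar x))|\le C\sqrt n/T$, and at the realized $x$,
$$\left|\frac{q^i_{\omega\phi}}{q_{\omega\phi}(x)}-1\right|\le\eta:=e^{4D+C\sqrt n/T}-1,\qquad\mathbb E\eta\le C\sqrt n/T .$$

Consider a realization with $\eta\le1$. Put $p=P(x)$, $\Lambda=\sum_i\mu_i$ and $W=\sum_i\mu_iu^i/\Lambda$. Summing the ballots gives
$$Tx_\omega=\Lambda p_\omega\beta_\omega,\qquad\text{where }\ \big|\beta_\omega-(W_\omega-\langle W,p\rangle)\big|\le\eta .$$
In particular $|\beta_\omega|\le2$.

Suppose $\beta_\omega>0$, so that $x_\omega>0$. Let $b$ minimize $x$ and put $a=-x_b>0$. Every coordinate of $x$ is at most $(m-1)a$. Comparing $\omega$ with $b$ gives
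$$\beta_\omega=|\beta_b|\,\frac{x_\omega}{a}\,e^{-a-x_\omega}\le2me^{-a}.$$
Using $\Lambda\ge n/\sqrt m$ instead gives
$$\beta_\omega\le\frac{T\sqrt m}{n}\,x_\omega e^{-x_\omega}\sum_\phi e^{x_\phi}\le m^{3/2}\,\frac Tn\,e^{(m-1)a}.$$
Raise these bounds to the powers $(m-1)/m$ and $1/m$ respectively, and multiply. The result is $\beta_\omega\le3m(T/n)^{1/m}$.

Hence $R(W,p)\le3m(T/n)^{1/m}+\eta$, and by (1) the loss obeys the same bound. That bound on the loss is trivial when $\eta>1$. Taking expectations finishes the proof. ∎

## C Uniqueness of QV

We use the following standard facts (Rockafellar 1970, Sections 23 and 25).

- The subdifferential $\partial g(y)$ is the set of maximizers of $\langle y,\cdot\rangle$ on $K$.
- The function $g$ is differentiable exactly where this maximizer is unique. This holds almost everywhere, and $\nabla g$ is continuous on that set.
- The set $\partial g(y)$ is the closed convex hull of the limits of gradients at points tending to $y$.

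We also use the Blaschke–Kakutani theorem in the following form.

**Theorem (James 1947).** Let $g$ be a norm on a real vector space of finite dimension at least three. Suppose that for each hyperplane $V$ through $0$ there is $e\ne0$ with $g(y+te)\ge g(y)$ for all $y\in V$ and $t\in\mathbb R$. Then $g$ comes from an inner product.

### C.1 Constructing equilibria

The next lemma is a version of the classical farthest-point argument for exposed points.

**Lemma 6.** If $g$ is differentiable at $y\ne0$, then $(\nabla g(y),y)$ is a limit of firm pairs.

*Proof.* For $\kappa>0$, let $v_\kappa$ maximize $\langle y,v\rangle+\kappa\|v\|^2$ on $K$, and put $y_\kappa=y+2\kappa v_\kappa$. For every $v'\in K$,
$$0\ge\langle y,v'-v_\kappa\rangle+\kappa(\|v'\|^2-\|v_\kappa\|^2)=\langle y_\kappa,v'-v_\kappa\rangle+\kappa\|v'-v_\kappa\|^2 .$$
So $(v_\kappa,y_\kappa)$ is firm for small $\kappa$. As $\kappa\to0$, we have $y_\kappa\to y$. Every limit point of $v_\kappa$ maximizes $\langle y,\cdot\rangle$, and therefore equals $\nabla g(y)$. ∎

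**Lemma 7.** Fix finitely many firm pairs $(v^k,y^k)$ and a compact set $X\subset E$. For all sufficiently large $T$, the following holds for every $n$. Suppose each agent is assigned an index $k$ and casts $v^k$, and the resulting $x$ lies in $X$. Give each agent with index $k$ the utility $H(x)^{-1}y^k$, normalized to $[0,1]$. Then the profile is a pure Nash equilibrium.

*Proof.* Normalization does not affect incentives. The vectors $H(x)^{-1}y^k$ are bounded for $x\in X$, and $H$ is Lipschitz. By Taylor's theorem, deviating from $v^k$ to $v'$ changes the agent's payoff by at most
$$\frac1T\langle y^k,v'-v^k\rangle+\frac{C'}{T^2}\|v'-v^k\|^2\le\Big(\frac{C'}{T^2}-\frac\kappa T\Big)\|v'-v^k\|^2 .$$
Here $C'$ and $\kappa>0$ do not depend on $n$, $T$ or $k$. For $T>C'/\kappa$, every deviation to $v'\ne v^k$ is strictly worse. ∎

**Proof of Lemma 4.** Write $0=\sum_k\alpha_kv^k$ as a convex combination. Choose nonnegative integers $n_k$ summing to $n$, with $|n_k-\alpha_kn|\le1$, and let $n_k$ agents cast $v^k$. The totals are bounded independently of $n$, so $x\to0$ as $T\to\infty$, uniformly in $n$. For large $T$, Lemma 7 makes this profile an equilibrium.

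By symmetry, $P(0)$ is the uniform lottery and $H(0)$ is a positive multiple of the identity on $E$. The utilities therefore converge to the normalizations of the $y^k$. Fix $t>0$ small enough that $\pi=P(0)+td$ is a lottery. As $T\to\infty$, the gain from $\pi$ to an agent with index $k$ converges, uniformly in $n$, to
$$\frac{t\langle y^k,d\rangle}{\max y^k-\min y^k}>0 .$$
Take $c_0$ to be half the least of these numbers. ∎

### C.2 Bodies without deadlocks

**Proof of Lemma 5.**

*Step 1: half-spaces map into half-spaces.* Fix $d\in E\setminus\{0\}$. Consider the gradients $\nabla g(y)$ at points of differentiability with $\langle y,d\rangle>0$. If $0$ were interior to their convex hull, it would be interior to the convex hull of finitely many of them. Small perturbations preserve this property, so Lemma 6 would produce a deadlock.

Hence some unit vector $e^+$ has nonnegative inner product with all these gradients. The same then holds for subgradients at points of the open half-space. Applying the argument also to $-d$, we obtain unit vectors $e^+,e^-$ such that
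$$v\in\partial g(y),\quad\pm\langle y,d\rangle>0\quad\Longrightarrow\quad\langle v,e^\pm\rangle\ge0. \tag{3}$$

*Step 2: for generic $d$, the two vectors are opposite.* Choose a countable dense set of points $v_j\in\partial K$, with outer unit normals $y_j$. The directions $d$ orthogonal to no $y_j$ are dense in $E$. Fix such a $d$.

By (3), every $v_j$ lies in one of the two closed half-spaces $\{v:\langle v,e^\pm\rangle\ge0\}$. These half-spaces therefore cover $\partial K$. Every ray from $0$ meets $\partial K$, so they cover $E$. This forces $e^-=-e^+$. Write $e=e^+$.

*Step 3: a projection onto each hyperplane.* Since $g(-e)>0$, for small $t>0$ every $v\in\partial g(-e+td)$ satisfies $\langle v,e\rangle<0$. By (3), $\langle-e+td,d\rangle\le0$, so $\langle e,d\rangle>0$.

Now let $y\perp d$. By (3), the convex function $t\mapsto g(y+te)$ is nondecreasing for $t>0$ and nonincreasing for $t<0$. Thus
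$$g(y+te)\ge g(y)\qquad\text{for all }y\perp d,\ t\in\mathbb R. \tag{4}$$
By density of the generic directions and compactness of the unit sphere, every $d\ne0$ has a unit vector $e$ satisfying (4). This $e$ is not orthogonal to $d$, since otherwise $y=e$ and $t=-1$ would give $0\ge g(e)$.

*Step 4: central symmetry.* Let $g$ be differentiable at both $y$ and $-y$, with gradients $v^+$ and $v^-$. Then $\langle v^+,y\rangle=g(y)$ and $\langle v^-,y\rangle=-g(-y)$.

Suppose $v^+$ and $v^-$ are linearly independent. Their orthogonal complement $M$ in $E$ has codimension two and does not contain $y$. So $V=M+\mathbb Ry$ is a hyperplane, and Step 3 gives a vector $e\notin V$ satisfying (4) on $V$. Differentiating (4) at $\pm y$ gives $\langle v^\pm,e\rangle=0$. Hence $e\in M\subset V$, a contradiction.

The two gradients are therefore parallel. Their inner products with $y$ show that
$$\frac{v^+}{g(y)}+\frac{v^-}{g(-y)}=0 .$$
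The left side is the gradient of $\log g(y)-\log g(-y)$. This function is locally Lipschitz on the connected set $E\setminus\{0\}$, and its gradient vanishes almost everywhere, so it is constant. It is also odd, so it is zero. Thus $g$ is a norm and $K=-K$.

*Step 5: $m\ge4$.* Here $\dim E\ge3$. By (4) and James's theorem, $g^2$ is a quadratic form. The form $g(\Pi y)^2$ on $\mathbb R^\Omega$ is invariant under permutations, so it equals $\alpha\|y\|^2+\beta(\sum_\omega y_\omega)^2$ for some $\alpha,\beta$. On $E$, therefore, $g$ is a multiple of the Euclidean norm, and $K$ is a ball.

*Step 6: $m=3$.* Suppose $v$ is a corner. Choose linearly independent $y^1,y^2$ in the interior of its normal cone. For some $\kappa>0$, we have $\langle y^k,v'-v\rangle\le-\kappa\|v'-v\|$ for all $v'\in K$. Since $K$ is bounded and symmetric, $(v,y^1)$ and $(-v,-y^2)$ are firm pairs. By independence, some $d$ has positive inner product with both $y^1$ and $-y^2$. The two ballots average to zero, so this is a deadlock, a contradiction. ∎

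### C.3 Proof of Theorem 3

If $K$ fails the stated geometric condition, it has a deadlock by Lemma 5. Lemma 4 then gives $L(\Sigma)\ge c_0>0$, together with the last assertion of the theorem. If $K$ is a ball, Theorem 1 gives efficiency.

It remains to prove efficiency when $m=3$, $K=-K$ and $K$ has no corner. Scale $K$ into the unit ball. Its outer unit normal $\nu$ is a continuous, odd, cyclically monotone map from $\partial K$ to the unit circle. We need two planar facts.

*Fact 1.* Let $v^1,v^2,v^3\in\partial K$, and suppose $0\notin\operatorname{conv}\{\nu(v^k)\}$. Then every point of $\operatorname{conv}\{v^k\}$ is a positive multiple of some $\hat v\in\partial K$ for which $\nu(\hat v)$ is a nonnegative combination of the $\nu(v^k)$.

Indeed, the normals span a closed arc of angle less than $\pi$. Its preimage $\Gamma$ under $\nu$ is a closed arc of $\partial K$ containing the $v^k$. Since $\nu$ is odd, $\Gamma$ contains no antipodal pair. Since $K=-K$, it subtends an angle less than $\pi$ at $0$. The positive multiples of points of $\Gamma$ therefore form a convex set, which proves Fact 1.

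In particular, $0\in\operatorname{conv}\{v^k\}$ implies $0\in\operatorname{conv}\{\nu(v^k)\}$. By compactness, there is a function $\gamma(t)$, tending to $0$ as $t\to0$, such that
$$\operatorname{dist}(0,\operatorname{conv}\{v^k\})\le t\quad\Longrightarrow\quad\operatorname{dist}(0,\operatorname{conv}\{\nu(v^k)\})\le\gamma(t). \tag{5}$$

*Fact 2.* For every $v\in\partial K$, the normal $\nu(v)$ agrees with $v$.

To see this, let $\sigma$ be a reflection preserving $K$, in a line with unit normal $e$. Then
$$0\le\langle\nu(v),v-\sigma v\rangle=2\langle v,e\rangle\langle\nu(v),e\rangle .$$
Transpositions of outcomes are the reflections in the lines $v_\omega=v_\phi$. Their negatives, which also preserve $K$, are the reflections in the lines $v_\omega=0$. Hence $v_\omega<v_\phi$ implies $\nu(v)_\omega\le\nu(v)_\phi$, and $v_\omega<0$ implies $\nu(v)_\omega\le0$. Among the minimizers of $v$, one with the least value of $\nu(v)$ thus minimizes both vectors. This proves Fact 2.

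Now fix $\tau$, and take any sequence of equilibrium realizations with $T=\tau n$ along which the error $\delta$ of Lemma 2 tends to $0$. By Carathéodory's theorem, the average ballot $\tau x$ is a convex combination of the ballots of three agents, with repetition allowed. Pass to a subsequence on which $x$ and these agents' ballots $v^k$ and utilities $u^k$ converge.

In the limit, $\tau x\in\operatorname{conv}\{v^k\}$, and $v^k$ maximizes $\langle y^k,\cdot\rangle$ on $K$, where $y^k=H(x)u^k\ne0$. Thus $v^k\in\partial K$ and $\nu(v^k)=y^k/\|y^k\|$. By (1), the upper limit of the loss is at most $R(W,P(x))$ for every $W\in\operatorname{conv}\{u^k\}$. Fix $A>0$, put $a=-\min x$, and distinguish three cases.

- If $0\in\operatorname{conv}\{\nu(v^k)\}$, then some such $W$ has $H(x)W=0$. This $W$ is constant, so $R=0$.
- Otherwise, if $a>A$, Fact 1 gives $\hat v\in\partial K$ on the ray through $x$, and such a $W$ with $H(x)W$ a positive multiple of $\nu(\hat v)$. By Fact 2, $H(x)W$ agrees with $x$. Lemma 3 gives $R\le\varepsilon_1(a)$.
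- If $a\le A$, then $\|\tau x\|\le3A\tau$. By (5), some convex combination $\sum_k\alpha_ky^k/\|y^k\|$ has norm at most $\gamma(3A\tau)$. Form $W$ with weights proportional to $\alpha_k/\|y^k\|$. Since $\|y^k\|\le C$, we get $\|H(x)W\|\le C\gamma(3A\tau)$. By (2), $R\le C_AC\gamma(3A\tau)$.

The error $\delta$ tends to $0$ in probability, uniformly over equilibria. As in the proof of Theorem 1, we conclude that
$$\limsup_{n\to\infty}L_{n,\tau n}(\Sigma)\le\max\Big\{\sup_{a>A}\varepsilon_1(a),\ C_AC\gamma(3A\tau)\Big\}.$$
Let $\tau\to0$ and then $A\to\infty$. This gives $L(\Sigma)=0$. ∎

## D Properties: QV vs other voting systems

**Lemma 8.** Suppose $g$ is differentiable at $y\in E\setminus\{0\}$, and some outcome $o$ satisfies $y_o\ge0$ and $\nabla g(y)_o<0$. Then $L(\Sigma)=1$. This loss is approached by pure equilibria in which $o$ is every agent's favourite.

*Proof.* Moving to a nearby point of differentiability and applying Lemma 6, we obtain a firm pair $(v,y)$ with $y_o>0>v_o$. Its images under the $m-1$ cyclic shifts of $\Omega\setminus\{o\}$ are also firm. Let $n$ be a multiple of $m-1$, and assign equally many agents to each shift. With $T=\tau n$,
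$$x_o=\frac{v_o}{\tau},\qquad x_\omega=\frac{|v_o|}{(m-1)\tau}\quad(\omega\ne o).$$
This vector does not depend on $n$, so Lemma 7 gives an equilibrium for all large such $n$. As $\tau\to0$, we have $P_o(x)\to0$.

Let $q$ be the pivot weight between $o$ and any other outcome. Let $q'$ be the pivot weight between two outcomes other than $o$. Lemma 1 gives $q/q'\le\rho(|v_o|/\tau)\to0$.

Put $u=H(x)^{-1}y$, and let $\bar u$ be its mean over $\Omega\setminus\{o\}$. The equation $H(x)u=y$ gives
$$u_o-\bar u=\frac{y_o}{(m-1)q},\qquad u_\omega-u_\phi=\frac{y_\omega-y_\phi}{(m-1)q'+q}\quad(\omega,\phi\ne o).$$
The first quantity is positive, and the second is negligible in comparison. So the normalization of $u$ tends to $\mathbf 1_o$, and the same holds for each shift. Electing $o$ would give every agent a gain tending to $1$. ∎

**Proof of Theorem 4.** For (a)–(c) we apply Lemma 8. It suffices to find $y\in E$, with $y_o=0$, whose unique best ballot gives $o$ less than the mean of its entries.

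(a) For 1p1v, take $y=(1,-1,0,\dots,0)$ and let $o$ be the last outcome. The best ballot gives $o$ nothing, and its mean is $1/m$. For Borda, take $y\in E$ with distinct coordinates, exactly one of them negative, and $y_o=0$. Then $o$ receives one point, which is below the mean $(m-1)/2$ when $m\ge4$.

(b) Let $y=(2,-1,-1,0,\dots,0)$, with $o$ last. If $r\le1$, the unique best ballot spends everything in favour of the first outcome, which suffices. If $r>1$, the unique best ballots for $\pm y$ are positive multiples of
$$\pm\big(2^{1/(r-1)},-1,-1,0,\dots,0\big).$$
For $r\ne2$, one of these two ballots has positive mean, while giving $o$ zero.

(c) The derivative $c'$ is continuous, odd and strictly increasing. Fix $t>0$ with $c(t)<B$. For each positive integer $k$, define $t_k>0$ by $c'(t_k)=c'(t)/k$. Then $t_k\to0$, and
$$k\,c(t_k)\le k\,t_k\,c'(t_k)=t_k\,c'(t)\to0 .$$
For all large $k$ and all $m\ge k+4$, we can therefore choose $z\ge0$ so that
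$$v=(t,\underbrace{-t_k,\dots,-t_k}_{k},z,-z,0,\dots,0)$$
costs exactly $B$. The vector $y=(c'(v_\omega))_\omega$ lies in $E$ and vanishes at the last outcome $o$. By strict convexity, $\pm v$ are the unique best ballots for $\pm y$. If $t\ne kt_k$, one of these ballots has positive mean, and Lemma 8 applies for every $m\ge k+4$.

The remaining possibility is that $t=kt_k$ for every such $t$ and all sufficiently large $k$, with the threshold depending on $t$. Let $\chi$ be the inverse of $c'$, and let $c(t_B)=B$ with $t_B>0$. Then, for each $\theta\in(0,c'(t_B))$,
$$\frac{\chi(\theta)}{\theta}=\frac{\chi(\theta/k)}{\theta/k}\qquad\text{for all large }k .$$
If $\theta/\theta'$ is rational, there are arbitrarily large $k,k'$ with $\theta/k=\theta'/k'$. Hence $\chi(\theta)/\theta=\chi(\theta')/\theta'$. By continuity, $\chi$ is linear on this interval. So $c$ is quadratic on $[-t_B,t_B]$, contrary to the hypothesis.

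*Approval and score voting.* Up to scale, both rules have body $\Pi[0,1]^\Omega$. Put $k=\lfloor(m-1)/2\rfloor\ge2$, and partition $\Omega$ into sets $I$ and $J$ with $|J|=k<|I|$. Fix $\zeta\in(0,1)$.

For each pair $(\omega_0,\phi_0)\in I\times J$, take equally many agents with utility $0$ on $\omega_0$ and $\phi_0$, utility $\zeta$ on the rest of $I$, and utility $1$ on the rest of $J$. Let them approve every outcome except $\omega_0$ and $\phi_0$. Then $x$ does not depend on $n$. It is constant on $I$ and on $J$, and $I$ leads by $a=(1/k-1/|I|)/\tau$.

Let $q'$ be the pivot weight within $I$, and $q$ the pivot weight between $I$ and $J$. Lemma 1 gives $q\le\rho(a)q'$. For one of these agents, put $y=H(x)u$. It is negative at $\omega_0$ and $\phi_0$, where $u$ is minimal, and positive on the rest of $J$, where $u$ is maximal. On the rest of $I$ it is at least $\zeta q'-kq$, which is positive for small $\tau$.

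The prescribed ballot is thus the unique maximizer of $\langle y,\cdot\rangle$ on the polytope $K$, so it forms a firm pair with $y$. By Lemma 7, the profile is an equilibrium for large $n$.

As $\tau\to0$, the winner lies in $I$ with probability tending to $1$, so each agent receives at most $\zeta+o(1)$. The uniform lottery on $J$ gives each agent $1-1/k$. Letting $\zeta\to0$ proves $L\ge1-1/k$. ∎
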